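# Power Optimization for Edge-Connectivity: The Role of the Path-Loss Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider stations in a metric space, where a link of length $d$ requires power $d^\alpha$ at both of its ends, for a fixed exponent $\alpha\ge1$. We ask for which $\alpha$ edge-connectivity $k$ can be achieved within a constant factor of the minimum total power, with $k$ part of the input. We answer this for two undirected problems. The *Min-Power $k$-Edge-Connected Spanning Subgraph* problem admits a constant approximation ratio for every fixed $\alpha$; the previous ratio was $O(\min\{k,\sqrt n\})$. The *Min-Power $k$-Edge-Disjoint Paths* problem, between one pair of nodes, has a threshold at the free-space exponent $\alpha=2$. For $\alpha\le2$ it admits a constant ratio, improving on $O(\sqrt k)$. For every $\alpha>2$ it admits no constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even in three-dimensional Euclidean space.

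## 1. Introduction

The power needed to transmit over distance $d$ is usually modeled as $d^\alpha$. The *path-loss exponent* $\alpha$ equals $2$ in free space and is larger in the presence of absorption. Most approximation algorithms for fault-tolerant power assignment ignore this structure and allow arbitrary edge costs. We ask what the structure is worth, and whether the answer depends on $\alpha$.

Hajiaghayi, Kortsarz, Mirrokni and Nutov [12] found that node-connectivity and edge-connectivity behave very differently under the power objective. Their algorithms first achieve the required minimum degree and then add a cheap augmenting edge set. For node-connectivity the added edges form a forest, whose power and cost agree within a factor of two. With the recent results of Belgi and Nutov [3, 4], this gives a constant ratio for arbitrary costs. For edge-connectivity the added edges may be dense, and the ratio obtained in [12] is $O(\sqrt n)$. Ratio $O(k)$ is also known [5, 11, 16].

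For $k$ edge-disjoint $st$-paths, the directed problem is Label-Cover hard [12]. The undirected problem admits ratio $2\sqrt{2k}$ [20], and a polylogarithmic ratio for it would give one for the Densest Subgraph problem [19]. Related wireless problems are studied in [6, 11, 21]. We know of no earlier constant ratio for either edge-connectivity problem with unbounded $k$, even in the plane.

Our starting point is a remark in [12] that the two-step scheme does not benefit from the known algorithms for metric costs. For edge-connectivity the obstacle is real. Take $k+1$ groups of $k+1$ coincident nodes, with distance $1$ between groups. Minimum degree $k$ is free. A minimum-cost augmentation puts one edge between every two groups. If these edges form a matching, the power is $k(k+1)$. If they form a clique, it is $k+1$. Thus an algorithm has to make long edges share their ends.

We use the following notation. The input is a set $V$ of $n\ge k+1$ nodes with a metric $d$, where distinct nodes may be at distance zero. Each pair $uv$ is available as a single undirected edge of cost $d(u,v)^\alpha$. The exponent $\alpha\ge1$ is fixed, and $k$ is part of the input. A *range assignment* $\rho:V\to\mathbb R_{\ge0}$ has *power* $p(\rho)=\sum_v\rho(v)^\alpha$. It defines the simple graph $G_\rho$ whose edges are the pairs $uv$ with $d(u,v)\le\min\{\rho(u),\rho(v)\}$. To *raise* a set $X$ to $\lambda$ is to replace $\rho(v)$ by $\max\{\rho(v),\lambda\}$ for all $v\in X$; this adds at most $|X|\lambda^\alpha$ to the power. We write opt for the optimal power. We assume exact arithmetic, since rounding affects the ratios by a factor arbitrarily close to one.

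For each node $v$, fix an ordering of the other nodes by distance from $v$. Let $r_j(v)$ be the distance to the $j$th of them, and let $N_j(v)$ consist of $v$ and the first $j$. The triangle inequality gives
$$|r_j(u)-r_j(v)|\le d(u,v). \tag{1}$$

Given a subgraph $H$ of $G_\rho$, the *owner* of an edge of $H$ is its end of smaller range, with ties broken arbitrarily. Let $N^+(u)$ be the set of other ends of the edges owned by $u$, and let $M(u)=|N^+(u)|$. Every node of $N^+(u)$ is within distance $\rho(u)$ of $u$ and has range at least $\rho(u)$. If $u$ owns $e$, write $\rho(e)=\rho(u)$ and $M(e)=M(u)$. Both of our algorithms are analyzed with the following bounds.

**Lemma 1.** *Let $H$ be a subgraph of $G_\rho$.*

*(i) $\sum_{e\in H}\rho(e)^\alpha/M(e)\le p(\rho)$.*

*(ii) If $H$ is an inclusion minimal $k$-edge-connected spanning subgraph, then $\sum_{e\in H}\rho(e)^\alpha\le k\,p(\rho)$.*

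*(iii) If $H$ is an inclusion minimal subgraph with $k$ edge-disjoint $st$-paths, then $\sum_{e\in H}\rho(e)^\alpha\le\sqrt{2k}\,p(\rho)$.*

In the *Min-Power $k$-Edge-Connected Spanning Subgraph* problem (MP$k$-ECSS), $G_\rho$ must be $k$-edge-connected. Here the exponent affects only the constant, which we have not optimized.

**Theorem 1.** *For every $\alpha\ge1$, MP$k$-ECSS with costs $d^\alpha$, where $d$ is any metric, admits a deterministic $21\cdot24^\alpha$-approximation algorithm.*

In the undirected *Min-Power $k$-Edge-Disjoint Paths* problem (MP$k$-EDP), $G_\rho$ must contain $k$ edge-disjoint paths between two given nodes $s$ and $t$. Here the exponent decides whether there is a constant ratio at all.

**Theorem 2.** *Undirected MP$k$-EDP with costs $d^\alpha$, where $d$ is any metric, admits a deterministic approximation algorithm with ratio $28\cdot20^\alpha$ for $1\le\alpha\le2$, and with ratio $O(k^{\alpha/2-1})$ for every fixed $\alpha>2$.*

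**Theorem 3.** *Fix $\alpha>2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, undirected MP$k$-EDP with costs $d^\alpha$ and with $k$ part of the input has no polynomial-time constant-ratio approximation algorithm, even when $d$ is the Euclidean distance in $\mathbb R^3$.*

The following example suggests why the threshold is $2$. On a line of nodes at unit spacing, range $j$ puts about $j^2/2$ edges across each gap. Carrying $f$ paths therefore takes power about $f^{\alpha/2}$ per unit length. For $\alpha\le2$ this is subadditive, so all the paths may as well follow one route. For $\alpha>2$ it acts as a capacity constraint.

Table 1 compares our results with the earlier ones. For $\alpha>2$ we leave open the planar case of MP$k$-EDP and the exact growth of its ratio. We do not treat the directed model.

| Problem | Exponent | Previous ratio | This paper |
|---|---|---|---|
| MP$k$-ECSS | $\alpha\ge1$ | $O(\min\{k,\sqrt n\})$ | $O(1)$ |
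| MP$k$-EDP | $1\le\alpha\le2$ | $O(\sqrt k)$ | $O(1)$ |
| MP$k$-EDP | $\alpha>2$ | $O(\sqrt k)$ | no $O(1)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$; $O(k^{\alpha/2-1})$ |

**Table 1.** Undirected problems with costs $d^\alpha$ and fixed $\alpha$. The previous ratios hold for arbitrary costs. The last ratio is an improvement for $\alpha<3$.

Sections 2, 3 and 4 prove Theorems 1, 2 and 3, respectively. We close this section with the proof of Lemma 1.

**Proof of Lemma 1:** In (i), the edges owned by $u$ contribute at most $\rho(u)^\alpha$ in total.

For (ii), remove a maximal spanning forest from $H$, $k$ times in succession. The union of these forests is $k$-edge-connected, so it equals $H$. Root the trees of each forest, and charge every edge to its child end.

For (iii), we use Nutov's theorem [20, Theorem 2]: in a simple graph that is minimal with $k$ edge-disjoint $st$-paths, any nonnegative edge costs $c$ satisfy $\sum_ec(e)\le\sqrt{2k}\sum_v\max_{e\ni v}c(e)$. Apply it with $c(e)=\rho(e)^\alpha$. $\square$

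## 2. Proof of Theorem 1

Write $r(v)=r_k(v)$. Every feasible assignment has $\rho(v)\ge r(v)$, so $\sum_vr(v)^\alpha\le\mathrm{opt}$. As in [12], we begin with a degree cover.

**Theorem 4 ([3]).** *Given a graph with nonnegative edge costs and minimum degree at least $k$, one can find in polynomial time a spanning subgraph of minimum degree at least $k$ whose power is at most twice the minimum possible.*

Next we select disjoint balls by the usual filtering rule; see [7] for such a selection in metric min-cost network design. Scan the nodes in nondecreasing order of $r$. If some earlier *center* $x$ has $d(v,x)\le2r(v)$, set $x(v)=x$ for one such center. Otherwise make $v$ a center and set $x(v)=v$. The *cores* are the sets $N_k(x)$ of the centers $x$. Let $Q(v)=N_k(x(v))$.

**Lemma 2.** *The cores are pairwise disjoint. Every node of $Q(v)$ is within distance $3r(v)$ of $v$. If $x$ is a center and $v\in N_k(x)$, then $r(x)\le2r(v)$.*

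*Proof.* If center $x$ precedes center $y$, then $d(x,y)>2r(y)\ge r(x)+r(y)$, so their cores are disjoint. The second statement follows from $r(x(v))\le r(v)$. For the third, suppose that $2r(v)<r(x)$. Then $x(v)$ precedes $x$, and $d(x,x(v))\le r(x)+2r(v)<2r(x)$. So $x$ would not be a center. $\square$

A *star* of *radius* $\lambda$ consists of one core, its *hub*, and $b\ge1$ other cores, its *clients*, such that every hub node is within distance $\lambda$ of every client node. Put
$$a=\lceil\sqrt{k/b}\,\rceil,\qquad h=\lceil k/a\rceil\le\lceil\sqrt{bk}\,\rceil .$$
Both numbers are at most $k$. To *buy* the star, we raise $h$ nodes of the hub and $a$ nodes of each client to $\lambda$. This creates $ah\ge k$ edges between the hub and each client. Since $h+ab\le2\sqrt{bk}+2b$, the added power is at most $b$ times
$$\mathrm{price}(\lambda,b)=2\lambda^\alpha\bigl(1+\sqrt{k/b}\bigr).$$
Given a partition of the set of cores into classes, a star is *admissible* if its cores lie in distinct classes. We buy stars greedily, in the manner of Klein and Ravi [14].

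**Algorithm Spanning**

1. Using Theorem 4, find $\rho$ such that $G_\rho$ has minimum degree at least $k$.
2. For every center $x$, raise $N_k(x)$ to $2r(x)$.
3. For every node $v$, raise $v$ and one node of $Q(v)$ to $3r(v)$.
4. Put each core in its own class. *While* there are at least two classes, buy an admissible star of minimum price and merge the classes of its cores.

To find the star in Step 4, try every hub and every distance $\lambda$, and take one client from each other class that has an eligible core. Thus the algorithm is polynomial.

**Claim:** The final graph $G_\rho$ is $k$-edge-connected.

*Proof:* We use the domination argument of Matula [18]. Suppose that some cut has fewer than $k$ edges. After Step 2 each core is a clique on $k+1$ nodes, so the cut splits no core. By Step 4, all cores are on the same side. Let $S$ be the other side. By Step 3 each node of $S$ has a neighbor outside $S$, so $1\le|S|<k$. The graph is simple and has minimum degree at least $k$. Hence the cut has at least $|S|(k-|S|+1)\ge k$ edges, a contradiction. $\square$

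By Lemma 2, Steps 1–3 use power at most $(2+4^\alpha+2\cdot3^\alpha)\,\mathrm{opt}\le24^\alpha\,\mathrm{opt}$. The next two lemmas bound Step 4. A family of stars is *connecting* if its hub–client pairs form a connected graph on the set of all cores.

**Lemma 3.** *For any connecting family whose $i$th star has radius $\lambda_i$ and $b_i$ clients, Step 4 adds power at most $2\sum_i\lambda_i^\alpha(b_i+2\sqrt{b_ik})$.*

*Proof.* List the numbers $\mathrm{price}(\lambda_i,j)$, for all $i$ and $1\le j\le b_i$, as $y_1\ge y_2\ge\cdots$. Consider an iteration that starts with $\kappa$ classes and buys a star with $b$ clients and price $y$.

Suppose that the $i$th star meets $b_i'+1$ classes. Since the family is connecting, $\sum_ib_i'\ge\kappa-1$. If $b_i'\ge1$, then its hub and one client from each of the other $b_i'$ classes form an admissible star. Hence $\mathrm{price}(\lambda_i,j)\ge\mathrm{price}(\lambda_i,b'_i)\ge y$ for all $j\le b_i'$. It follows that $y\le y_{\kappa-1}$.

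The iteration therefore adds power at most $by\le y_{\kappa-1}+\dots+y_{\kappa-b}$, and it leaves $\kappa-b$ classes. Different iterations use different indices, so the total is at most $\sum_jy_j$. The lemma follows from $\sum_{j\le b}j^{-1/2}\le2\sqrt b$. $\square$

**Lemma 4.** *There is a connecting family with $\sum_i\lambda_i^\alpha(b_i+2\sqrt{b_ik})\le10\cdot24^\alpha\,\mathrm{opt}$.*

*Proof.* Let $\rho$ be optimal, and let $H$ be a minimal $k$-edge-connected spanning subgraph of $G_\rho$. Give each edge of $H$ the weight
$$w(e)=\rho(e)^\alpha\bigl(1+k/M(e)\bigr).$$
By Lemma 1, $w(H)\le2k\,\mathrm{opt}$. Let $T$ be a minimum-weight spanning tree of $H$, and let $\kappa(\theta)$ be the number of components formed by the edges of weight at most $\theta$. If $\kappa(\theta)\ge2$, then at least $k\kappa(\theta)/2$ edges have weight above $\theta$. Thus
$$w(T)=\int_0^\infty(\kappa(\theta)-1)\,d\theta\le\frac2k\,w(H)\le4\,\mathrm{opt}. \tag{2}$$

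Let the *level* $\tau(u)$ be the least number $2^i\ge\rho(u)$ with $i\in\mathbb Z$, or $0$ if $\rho(u)=0$. Within each level, scan the nodes $u$ with $M(u)\ge1$ in nonincreasing order of $M$. If $N^+(u)$ meets $N^+(z)$ for an earlier *leader* $z$ of this level, assign $u$ to one such $z$. Otherwise make $u$ a leader and assign it to itself. If $u$ is assigned to $z$, then
$$M(z)\ge M(u),\qquad d(u,z)\le2\tau(z),\qquad\tau(z)\le2\rho(u). \tag{3}$$
A node $v$ lies in $N^+(z)$ for at most one leader $z$ of each level, and only for levels at most $2\rho(v)$. Summing a geometric series for each $v$ gives
$$\sum_{z\text{ leader}}\tau(z)^\alpha M(z)\le2\cdot2^\alpha\,\mathrm{opt}. \tag{4}$$

For a leader $z$, let $T_z$ be the set of edges of $T$ whose owner is assigned to $z$. Form a star with hub $Q(z)$. Its clients are the cores $Q(u)$ and $Q(v)$, for $uv\in T_z$, that differ from $Q(z)$. Omit the star if it has no clients. It has $b_z\le2|T_z|$ clients, and the family is connecting because $T$ spans $V$.

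We check that $12\tau$, where $\tau=\tau(z)$, is a valid radius. Let $u$ own $uv\in T_z$. Then $r(z),r(u)\le\tau$, and $r(v)\le2\tau$ by (1). By Lemma 2, all nodes of $Q(z)$ are within $3\tau$ of $z$, and all nodes of $Q(u)\cup Q(v)$ are within $7\tau$ of $u$. Together with $d(u,z)\le2\tau$, this gives $12\tau$.

Finally, $2\sqrt{b_zk}\le M(z)+b_zk/M(z)$. So (3) gives
$$\tau^\alpha\bigl(b_z+2\sqrt{b_zk}\bigr)\le\tau^\alpha M(z)+2|T_z|\,\tau^\alpha\Bigl(1+\frac k{M(z)}\Bigr)\le\tau^\alpha M(z)+2\cdot2^\alpha w(T_z).$$
Multiply by $12^\alpha$, sum over the leaders, and apply (2) and (4). $\square$

By Lemmas 3 and 4, Step 4 adds power at most $20\cdot24^\alpha\,\mathrm{opt}$. Theorem 1 follows.

## 3. Proof of Theorem 2

For $k<16$, the ratio $2\sqrt{2k}$ of [20] is below $11$. So assume that $k\ge16$, and put
$$m=\lceil2\sqrt k\,\rceil,\qquad h=\lceil k/2\rceil,\qquad\gamma=\max\{1,\alpha-1\}.$$
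Then $8\le m\le h$ and $2m\le4.5\sqrt k$. Let $K(x)=N_{m-1}(x)$ and $R(x)=r_{m-1}(x)$. Thus $|K(x)|=m$, and fewer than $m$ nodes are at distance less than $R(x)$ from $x$. Define
$$\lambda(x,y)=R(x)+d(x,y)+R(y).$$

**Algorithm Paths**

1. Start with $\rho=0$. Let $v_1,\dots,v_k$ be the first $k$ nodes in the ordering of $s$. Raise $s$ to $r_k(s)$, and raise each $v_j$ to $2\max\{r_j(s),r_{k+1-j}(s)\}$. Do the same for $t$.
2. In the complete graph on $V$ with lengths $\lambda(x,y)^\alpha$, find a shortest $st$-path. Let $\Lambda$ be its length.
3. For each edge $xy$ of this path, raise $K(x)\cup K(y)$ to $\lambda(x,y)$.

**Lemma 5.** *The final graph $G_\rho$ contains $k$ edge-disjoint $st$-paths.*

*Proof.* Let $S$ contain $s$ but not $t$. We show that at least $k$ edges leave $S$. Call a node $x$ *inner* if more than half of $K(x)$ lies in $S$.

Suppose that $s$ is inner and $t$ is not. Then the path of Step 2 has an edge $xy$ with $x$ inner and $y$ not inner. By Step 3, every node of $K(x)\cap S$ is adjacent to every node of $K(y)\setminus S$. This gives at least $m^2/4\ge k$ edges.

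Now suppose that $s$ is not inner, so that at least two of $v_1,\dots,v_{m-1}$ lie outside $S$. By Step 1, $s$ is adjacent to every $v_j$, and $v_1,\dots,v_h$ form a clique. For $i\le h$ put $i'=k+1-i$. The sets $\{i,i'\}$ partition $\{1,\dots,k\}$, and $v_iv_{i'}$ is an edge if $i\ne i'$. For each $i\le h$ we find $|\{i,i'\}|$ or more edges leaving $S$:

- If $v_i\in S$, take two edges from $v_i$ to $K(s)\setminus S$.
- If $v_i\notin S$, take $sv_i$. If $i'\ne i$, also take $sv_{i'}$ when $v_{i'}\notin S$, and $v_{i'}v_i$ when $v_{i'}\in S$.

The chosen edges at $s$ are distinct, and for any other chosen edge its end in $S$ determines $i$. So we have at least $k$ distinct edges.

In the remaining case $t$ is inner, and the same argument applies to $t$ and $V\setminus S$. $\square$

In any feasible solution $s$ has at least $k$ neighbors, and the $j$th nearest of them has range at least $r_j(s)$. Hence $\sum_{j\le k}r_j(s)^\alpha\le\mathrm{opt}$, and likewise for $t$. So Step 1 uses power at most $2(1+2^{\alpha+1})\,\mathrm{opt}$. Since $k-m+2\ge m$, the terms with $j\ge m-1$ also give
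$$mR(t)^\alpha\le\mathrm{opt}. \tag{5}$$
Step 3 adds power at most $2m\Lambda$. To bound $\Lambda$, let $\rho$ now be an optimal assignment, and let $H$ be a minimal subgraph of $G_\rho$ with $k$ edge-disjoint $st$-paths.

**Lemma 6.** *Every $st$-path $P$ in $H$ satisfies*
$$\Lambda\le3^\alpha R(t)^\alpha+20^\alpha\sum_{e\in P}\rho(e)^\alpha\Bigl(1+\frac{(2m)^\gamma}{M(e)}\Bigr).$$

*Proof.* We cut $P$ into segments, starting at $s$. Suppose that a segment starts at $x\ne t$, and put $R=R(x)$. Follow $P$ until, for the first time, we traverse an edge $e^*$ to a node $y$ such that $\rho(e^*)\ge R/3$, or $d(x,y)\ge R/3$, or $y=t$. The segment ends at $y$. Then $d(x,y)\le R/3+\rho(e^*)$, so by (1)
$$\lambda(x,y)\le2R+2d(x,y)\le8R/3+2\rho(e^*). \tag{6}$$

*Case 1: $\rho(e^*)\ge R/3$.* By (6), $\lambda(x,y)\le10\rho(e^*)$.

*Case 2: $\rho(e^*)<R/3$ and $d(x,y)\ge R/3$.* Now $\rho(e)<R/3$ for every edge $e$ of the segment, and $\lambda(x,y)\le10R/3$. For such an edge, with owner $z$, let
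$$I_e=[\,d(x,z)-\rho(e),\ d(x,z)+\rho(e)\,].$$
This interval contains $d(x,v)$ for all $v\in\{z\}\cup N^+(z)$, and in particular for both ends of $e$. So these intervals cover $[0,R/3]$. Let $F$ be a minimal set of edges of the segment whose intervals cover $[0,R/3]$. By minimality, no real number lies in three of these intervals.

Every owner $z$ on the segment has $d(x,z)<2R/3$. So all nodes of $N^+(z)$ are at distance less than $R$ from $x$. There are fewer than $m$ such nodes, and each is counted in $M(e)$ for at most two edges $e\in F$. Therefore
$$\sum_{e\in F}\rho(e)\ge\frac R6,\qquad\sum_{e\in F}M(e)\le2m.$$
For $\alpha>1$, Hölder's inequality gives
$$\Bigl(\sum_{e\in F}\rho(e)\Bigr)^\alpha\le\Bigl(\sum_{e\in F}\frac{\rho(e)^\alpha}{M(e)}\Bigr)\Bigl(\sum_{e\in F}M(e)^{1/(\alpha-1)}\Bigr)^{\alpha-1}.$$
For $\alpha=1$ the same holds with $\max_{e\in F}M(e)$ as the last factor. If $\alpha\le2$, the last factor is an $\ell_p$-norm with $p\ge1$, so it is at most $2m$. If $\alpha>2$, it is at most $(2m)^{\alpha-1}$, because $M(e)\ge1$. Hence
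$$\lambda(x,y)^\alpha\le20^\alpha(R/6)^\alpha\le20^\alpha(2m)^\gamma\sum_{e\in F}\frac{\rho(e)^\alpha}{M(e)}.$$

*Case 3: neither of the above.* Then $y=t$ and $d(x,t)<R/3$. By (1), $R(t)>2R/3$, so $\lambda(x,t)\le3R(t)$. This case occurs at most once.

The ends of the segments form an $st$-path in the graph of Step 2. Summing the bounds proves the lemma. $\square$

Average Lemma 6 over the $k$ edge-disjoint paths of $H$. By Lemma 1 and (5),
$$\frac{2m\Lambda}{\mathrm{opt}}\le2\cdot3^\alpha+20^\alpha\,\frac{2m\sqrt{2k}+(2m)^{\gamma+1}}k\le2\cdot3^\alpha+20^\alpha\bigl(6.4+4.5^{\gamma+1}k^{(\gamma-1)/2}\bigr).$$
For $\alpha\le2$ we have $\gamma=1$, and the total ratio is at most $2+2^{\alpha+2}+2\cdot3^\alpha+27\cdot20^\alpha\le28\cdot20^\alpha$. For $\alpha>2$ it is $O(k^{\alpha/2-1})$. This proves Theorem 2.

## 4. Proof of Theorem 3

Fix $\alpha>2$ and an integer $g\ge1$. We pass through a routing problem whose edge costs are first concave and then convex, like those studied in [2].

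**The Routing Problem:**

*Instance:* An undirected graph $\Gamma$ with nodes $s,t$, an integer $k$, and for each edge $e$ a positive integer *length* $\ell_e$ and *width* $m_e$. All numbers are given in unary.

*Objective:* Find a *routing*, that is, a list of $k$ simple $st$-paths with repetitions allowed, of minimum cost
$$\sum_e\ell_e\max\Bigl\{\sqrt{f_e},\ \frac{f_e^{\alpha/2}}{m_e^{\alpha-1}}\Bigr\}.$$
Here the *load* $f_e$ is the number of paths that use $e$.

A routing is *light* if $f_e\le m_e^2$ for all $e$. In that case each maximum equals $\sqrt{f_e}$.

**Lemma 7.** *From a Routing instance one can construct in polynomial time an integer $W$ and a Euclidean MP$k$-EDP instance in $\mathbb Z^3$ such that:*

*(i) if some light routing has cost at most $4k$, then $\mathrm{opt}\le25kW^2$;*

*(ii) if every routing has cost more than $gk$, then $\mathrm{opt}\ge2^{-\alpha}gkW^2$.*

**Lemma 8.** *There is a randomized polynomial-time reduction from SAT to Routing such that, with probability at least $3/4$, a yes instance yields a light routing of cost at most $4k$, and a no instance yields only routings of cost more than $gk$.*

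Together, the lemmas give a gap of $g/(25\cdot2^\alpha)$. Since $g$ is arbitrary, they imply Theorem 3.

**Proof of Lemma 7:** Number the nodes of $\Gamma$ by $1,\dots,n_0$ and its edges by $1,\dots,n_1$. Take the least integer $W\ge2n_0n_1(k+1)$ with $W^{\alpha-2}\ge gk$. It is polynomially bounded, and $W\ge8$.

Node $i$ becomes a *rail*, consisting of the lattice points $(iW,y,0)$ with $0\le y\le n_1W$. Each of these points holds $k+1$ nodes. Edge number $e$, with ends $i<i'$, becomes an *arch*, consisting of the lattice points of the polygonal line
$$(iW,eW,0),\quad(iW,eW,\ell_eW^2),\quad(i'W,eW,\ell_eW^2),\quad(i'W,eW,0),$$
other than its two ends. Each of these points holds $m_e$ nodes. The vertical part above rail $i$ is the *first leg* of the arch. The new terminals are a node on the rail of $s$ and a node on the rail of $t$.

*(i)* Give range $1$ to all rail nodes. This makes each rail $k$-edge-connected, with total power at most $W^2$. At each point of arch $e$, give range $1$ to $a=\lceil\sqrt{f_e}\,\rceil\le m_e$ nodes. The two rails of $e$ are then joined by $a^2\ge f_e$ edge-disjoint paths: for each pair $(j,j')\in\{1,\dots,a\}^2$, alternate between the $j$th and the $j'$th chosen node of successive points.

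An $st$-cut that splits a rail has at least $k$ edges. Any other $st$-cut induces an $st$-cut of $\Gamma$, whose total load is at least $k$. So the assignment is feasible. Arch $e$ has at most $3\ell_eW^2$ points, and $a\le2\sqrt{f_e}$. The power is thus at most $W^2+6W^2\cdot4k\le25kW^2$.

*(ii)* Let $\rho$ be feasible. If some range is at least $W$, then $p(\rho)\ge W^\alpha\ge gkW^2$. So assume that all ranges are below $W$. Then every edge of $G_\rho$ lies within one rail, lies within one arch, or joins a rail to a node of height below $W$ on a leg above that rail.

For each non-integer $\theta\in(W,\ell_eW^2-W)$, count the edges of $G_\rho$ that join nodes of the first leg of $e$ on opposite sides of height $\theta$. Let $F_e$ be the minimum count, attained at $\theta_e$. Map each rail to its node of $\Gamma$. For each arch $e$ with ends $i<i'$, map its first leg below $\theta_e$ to $i$, and map the rest to $i'$. The only edges whose ends have different images are those counted in the numbers $F_e$. Hence the images of $k$ edge-disjoint $st$-paths, shortcut to simple paths, form a routing with $f_e\le F_e$.

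Fix $e$ with $F_e\ge1$, and let $X$ be the set of nodes on its first leg with range at least $1$. The edges crossing any height $\theta$ as above form a simple bipartite graph with at least $F_e$ edges. So they have at least $2\sqrt{F_e}$ ends. Each such end $u$ is in $X$ and has height within $\rho(u)$ of $\theta$. Integrating over an interval of length at least $\ell_eW^2/2$ gives
$$\sum_{u\in X}\rho(u)\ge\tfrac12\ell_eW^2\sqrt{F_e}.$$
Now $\rho(u)^\alpha\ge\rho(u)$ on $X$. Also $|X|\le m_e\ell_eW^2$, and by convexity $\sum_X\rho(u)^\alpha\ge(\sum_X\rho(u))^\alpha/|X|^{\alpha-1}$. Therefore
$$\sum_{u\in X}\rho(u)^\alpha\ge2^{-\alpha}W^2\ell_e\max\Bigl\{\sqrt{F_e},\ \frac{F_e^{\alpha/2}}{m_e^{\alpha-1}}\Bigr\}.$$
Summing over $e$ proves (ii). $\square$

**Remark:** Coincident nodes are not essential. Moving every node by at most $\varepsilon$ changes $\mathrm{opt}^{1/\alpha}$ by at most $2\varepsilon n^{1/\alpha}$, since we can add $2\varepsilon$ to all ranges.

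It remains to prove Lemma 8. A *unique game* is a bipartite multigraph whose edges, called *constraints*, are triples $(a,b,\pi)$, where $\pi$ is a permutation of an alphabet. A labeling $\sigma$ of the vertices satisfies the constraint if $\pi(\sigma(a))=\sigma(b)$. The *value* of the game is the largest fraction of constraints satisfied by one labeling. We need two known results. The first is a standard consequence of the 2-to-2 Games Theorem.

**Theorem 5 ([9, 13]).** *For every $0<\delta_0<1/3$ there is an alphabet $\Sigma_0$ such that it is NP-hard to distinguish unique games over $\Sigma_0$ of value at least $1/3$ from those of value at most $\delta_0$.*

**Theorem 6 ([10, Corollary 1.3]).** *If a unique game has value at most $\delta_0$, then its $\nu$-fold parallel repetition has value at most $(4\delta_0)^{\nu/4}$.*

As in the directed reduction of [12], we make it expensive to use many labels. In an undirected graph, however, a path may zigzag through several constraints. Andrews [1] controls such paths by randomization and large girth. We do so by sampling constraints and taking a union bound over sets of labels, following [8, 15, 17].

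**The constants.** Let $\beta=\alpha/2-1>0$ and $\omega=5+1/\beta$. Choose $\delta_0>0$ with $3^{\omega(2g+1)}(4\delta_0)^{1/12}<1$. Repeat the game of Theorem 5 in parallel $\nu$ times. The result is a unique game over $\Sigma=\Sigma_0^\nu$. Its value is at least $\mu=3^{-\nu}$ in the yes case, and at most $\delta=(4\delta_0)^{\nu/4}$ in the no case. Put
$$C=\lceil2g^2(1+\ln|\Sigma|)\rceil+1,\qquad U=(26/\mu)^2(52g/\mu)^{1/\beta},\qquad q=\Bigl\lceil\sqrt{128g^3CU(2g)^{1/\beta}}\,\Bigr\rceil,$$
$$m=26q/\mu,\qquad\Delta=m^2,\qquad D=4q^2/\mu,\qquad\eta=3g^2\Delta^{2g}\delta^{1/3}.$$
As $\nu$ grows, $C=O(\nu)$ and $\Delta=O(\nu\mu^{-4-1/\beta})$. So eventually $D\le\Delta\le3^{\omega\nu}$, and $D\eta\to0$ by the choice of $\delta_0$. Fix a constant $\nu$ such that
$$|\Sigma|\ge g^2,\qquad D\eta\le\mathrm e^{-2}. \tag{7}$$

**The reduction.** Let $L=80\Delta^{2g}/\mu$. Replace each vertex $v$ of the repeated game by $L\deg(v)$ copies. The resulting sides $A$ and $B$ have the same size $N$. A *random constraint* is obtained by choosing a constraint uniformly, and then a uniform copy of each of its ends. Each end of a random constraint is uniform on its side. The value of the game is unchanged, because a labeling of the copies induces a random labeling of the original vertices.

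Sample $DN$ random constraints independently. Delete those having an end of degree more than $\Delta$. Then delete those lying on a cycle of length at most $2g$ in what remains, where two parallel constraints form a cycle.

The nodes of $\Gamma$ are $s$, $t$, the vertices of $A$, and the *label nodes* $(A\cup B)\times\Sigma$. There are two kinds of edges:

- *Thin* edges have length and width $1$. Each surviving constraint $(a,b,\pi)$ contributes the matching that joins $(a,j)$ to $(b,\pi(j))$ for all $j\in\Sigma$.
- *Wide* edges have length $q$ and width $m$. They join $s$ to each $a\in A$, each $a\in A$ to all its label nodes $(a,j)$, and each label node $(b,j)$ with $b\in B$ to $t$.

Each label node has exactly one wide edge. Set $k=q^2N$. Lemma 8 follows from the next two lemmas.

**Lemma 9.** *In the yes case, with probability at least $4/5$ there is a light routing of cost at most $4k$.*

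*Proof.* By Markov's inequality, a given sampled constraint is deleted in the first step with probability at most $2D/\Delta\le\mu/80$.

For the second step, condition on the other samples and on the end $a\in A$ of this constraint. Its other end must be reachable from $a$ by fewer than $2g$ other constraints, all of whose ends have degree at most $\Delta$ among the other samples. There are at most $\Delta^{2g}$ such vertices, and each is chosen with conditional probability at most $1/L$. So this step also has probability at most $\mu/80$. Hence, with probability at least $9/10$, at most $\mu DN/4$ constraints are deleted.

Fix a labeling $\sigma$ of value at least $\mu$. By Chebyshev's inequality, it satisfies at least $\mu DN/2$ samples with probability at least $1-4/(\mu DN)\ge9/10$. If both events occur, then at least $\mu DN/4=k$ satisfied constraints survive. For $k$ of them, take the paths
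$$s,\ a,\ (a,\sigma(a)),\ (b,\sigma(b)),\ t.$$
Thin edges have load at most $1$ and wide edges have load at most $\Delta=m^2$, so the routing is light. The thin edges cost $k$. Each of the three layers of wide edges carries total load $k$ on at most $N$ edges, so it costs at most $q\sqrt{Nk}=k$. $\square$

**Lemma 10.** *In the no case, with probability at least $1-\mathrm e^{-N}$ every routing costs more than $gk$.*

*Proof.* A constraint $(a,b,\pi)$ is *consistent* with a set $Y$ of label nodes if $(a,j)$ and $(b,\pi(j))$ both lie in $Y$ for some $j$.

**Claim:** For fixed $Y$, a random constraint is consistent with $Y$ with probability at most $(|Y|/N+1)\delta^{1/3}$.

*Proof:* At most $|Y|\delta^{1/3}$ vertices have more than $\delta^{-1/3}$ labels in $Y$. A random constraint meets one of them with probability at most $|Y|\delta^{1/3}/N$. Now give each vertex a uniformly random label from its labels in $Y$, if it has any. Each consistent constraint that avoids those vertices is satisfied with probability at least $\delta^{2/3}$. Since the value is at most $\delta$, such constraints have total probability at most $\delta^{1/3}$. $\square$

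Let $Z$ be a set of label nodes. Call a surviving constraint *$Z$-useful* if it contributes the first edge of a simple path that starts and ends in $Z$ and consists of at most $2g$ edges, all thin. Such a path is a *witness*.

**Claim:** With probability at least $1-\mathrm e^{-N}$, every $Z$ with $|Z|\le2g^2N$ has fewer than $4gCN$ useful constraints.

*Proof:* Each constraint contributes a matching, so a witness projects to a non-backtracking walk in the graph of surviving constraints. That graph has no cycle of length at most $2g$. Hence the edges of a witness come from distinct constraints.

Suppose that $Z$ has $4gCN$ useful constraints, and fix a witness for each. Join two of these constraints if one occurs in the witness of the other. This graph has average degree at most $4g-2$, so it has an independent set of size $CN$. Let $I$ be the corresponding set of sample indices. For each $i\in I$, all edges of its witness except the first come from samples outside $I$.

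For any $Z$ and $I$, define $Y(Z,I)$ as follows. Keep the samples outside $I$ whose two ends have degree at most $\Delta$ among the samples outside $I$. Let $Y(Z,I)$ be the set of label nodes reachable from $Z$ in fewer than $2g$ steps along their matchings. Then $|Y(Z,I)|\le2g^2N\Delta^{2g}$. For the set $I$ found above, every sample in $I$ is consistent with $Y(Z,I)$.

Now fix $Z$ and $I$ in advance. The set $Y(Z,I)$ is independent of the samples in $I$. By the previous claim, they are all consistent with it with probability at most $\eta^{CN}$. There are at most $(\mathrm e|\Sigma|)^{2g^2N}$ choices of $Z$, and at most $(\mathrm eD)^{CN}$ choices of $I$. By (7) and the definition of $C$, the failure probability is at most
$$(\mathrm e|\Sigma|)^{2g^2N}(\mathrm eD\eta)^{CN}\le\mathrm e^{-N}.\qquad\square$$

Assume that the conclusion of this claim holds and that some routing costs at most $gk$. Divide the cost of each edge equally among the paths using it. At least $k/2$ paths pay at most $2g$; call them *cheap*. On an edge of load $f\ge1$, each path pays
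$$f^\beta\ \text{ if the edge is thin},\qquad\max\Bigl\{\frac q{\sqrt f},\ \frac qm\Bigl(\frac f{m^2}\Bigr)^\beta\Bigr\}\ \text{ if it is wide}.$$
So a cheap path has at most $2g$ thin edges, each of load at most $(2g)^{1/\beta}$. Each of its wide edges has load between $q^2/(4g^2)$ and $m^2(2gm/q)^{1/\beta}=Uq^2$.

Let $Z$ be the set of label nodes whose wide edge has load at least $q^2/(4g^2)$. Each of these edges costs at least $q^2/(2g)$, so $|Z|\le2g^2N$. A cheap path begins with $s,a,(a,j)$, continues along at least one thin edge, and eventually leaves a label node by its wide edge. Its first maximal run of thin edges is therefore a witness. So its first thin edge comes from a $Z$-useful constraint.

Call $a\in A$ *crowded* if it has more than $8g^2U$ labels in $Z$. There are at most $N/(4U)$ crowded vertices, and at most $Uq^2$ cheap paths begin with any one edge $sa$. Hence at least $k/4$ cheap paths begin with an edge $sa$ where $a$ is not crowded. A single constraint supplies the first thin edge of at most $8g^2U(2g)^{1/\beta}$ of these paths. The number of $Z$-useful constraints is thus at least
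$$\frac{q^2N}{32g^2U(2g)^{1/\beta}}\ge4gCN,$$
a contradiction. $\square$

This proves Lemma 8, and with it Theorem 3.
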